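# A Short Proof of Linear Equilibria in Games with Multiple Strategic Information Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several senders who observe the same state may want a receiver to act on it in different ways. We consider the single-stage game in which $m\ge2$ senders simultaneously commit to disclosure policies, the state is a nondegenerate Gaussian vector, all costs are quadratic, and the receiver's cost is strictly convex in its action. Velicheti, Bastopcu, and Başar showed that a sequence of semidefinite programs, with ties broken by a nuclear norm, yields a posterior covariance that linear noiseless policies attain in Nash equilibrium. We give a short, self-contained proof of this theorem, for every ordering of the senders and against all Borel deviations. The proof does not solve the programs. It applies a single inequality twice: once to show that each normalized iterate is a projection, and once to rule out profitable deviations.

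## I. Introduction

A decision maker often depends on sources that have a stake in its decision. A regulator hears from competing firms, and a remote estimator may be fed by sensors with different owners. Each source can add to what the others disclose, but cannot take any of it back. How much is disclosed in equilibrium, and do simple disclosure rules suffice?

Crawford and Sobel [3] studied communication between a sender and a receiver with different objectives. Kamenica and Gentzkow [4] let the sender commit to a policy in advance, and they treated competing senders with finite state spaces in [5].

For one sender with a Gaussian state and quadratic costs, Tamura [6] reduced the problem to a semidefinite program (SDP) and showed that a linear policy is optimal. Sayin, Akyol, and Başar [7] extended this to several stages by studying the extreme points of the feasible set. Massicot and Langbort [8, Lemma 3] describe all solutions of the single-sender SDP through the eigenspaces of its cost matrix. The recent work [9] also follows this spectral route.

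The work closest to ours is that of Velicheti, Bastopcu, and Başar [1], whose two-sender case is also the subject of [2]. They solve one SDP per sender, using each solution as the lower constraint in the next program. Their main theorem states that linear noiseless policies attain the final covariance in Nash equilibrium. It is [1, Theorem 1] for two senders and [1, Theorem 3] for $m$ senders. Their proof transforms each SDP using pseudo-inverses and inserts the known single-sender solution. It then uses a singular value decomposition and a block-matrix computation to combine the successive solutions into one projection. Our numbering and comparisons refer only to the June 2023 arXiv version of [1].

Our contribution is a simpler proof of this theorem, covering both statements at once. Normalize the prior covariance to $I$, and let $P_j$ be the solution for sender $j$. Optimality says that no increment $D$ with $O\preceq D\preceq I-P_j$ lowers that sender's cost. Taking $D=P_j-P_j^2$ and using the tie-breaking rule shows that $P_j$ is a projection. Taking $D$ to be the increment caused by a deviation gives the Nash property.

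Several ingredients are borrowed. The reduction to covariances and the use of projections as signals come from [6]; see also [7], [8]. Having all senders disclose the same information is the device used in [1], [5]. The perturbation $P-P^2$ is familiar from the standard proof that the extreme points of $\{Z:O\preceq Z\preceq I\}$ are projections, a fact due to Kadison [10]; see also [7, Lemma 6]. Everything we need from these works is proved below.

Section II describes the game, and Section III contains the complete proof. Section IV compares it with the original and discusses the tie-breaking rule. Section V concludes.

*Notations:* We write $[m]=\{1,\dots,m\}$, and $I$ and $O$ for the identity and zero matrices. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite (psd). A projection is a symmetric matrix $P$ with $P^2=P$. The nuclear norm $\|\cdot\|_*$ equals the trace on psd matrices.

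## II. System Model and Problem Formulation

There are $m\ge2$ senders and one receiver $r$. Every sender observes a zero-mean Gaussian state $x\in\mathbb R^p$ with covariance $\Sigma_x\succ O$. The senders simultaneously commit to Borel policies $\eta_i:\mathbb R^p\to\mathbb R^p$ and transmit $y_i=\eta_i(x)$. The receiver knows the policies and chooses an action $u\in\mathbb R^t$ as a Borel function of the signals. The players minimize

$$
J_i=\mathbb E\|Q_ix+R_iu\|^2,\qquad i\in[m]\cup\{r\},
$$

where $R_r^\top R_r$ is invertible.

The policies $(\eta_1,\dots,\eta_m)$ form a *Nash equilibrium* if no sender can lower its cost by switching alone to another Borel policy. The receiver plays a best response both before and after the switch.

Let $\hat x=\mathbb E[x\mid y_1,\dots,y_m]$. As in [1], we call $\Sigma=\mathbb E[\hat x\hat x^\top]$ the *posterior covariance* induced by the signals. It is the covariance of the estimate, so it grows as more is disclosed. We write $\Sigma_{-i}$ for the posterior covariance induced by the signals $y_{-i}$ of all senders other than $i$.

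## III. Equilibrium Disclosure with Multiple Senders

We begin with the standard reduction to covariances. Put

$$
K=(R_r^\top R_r)^{-1}R_r^\top Q_r,\qquad V_i=(Q_i-R_iK)^\top(Q_i-R_iK)-Q_i^\top Q_i .
$$

These are the matrices $V_i$ of [1, Eq. (9)].

**Lemma 1.** *For any sender policies, the receiver's best response is $u=-K\hat x$ almost surely. Under this response, for each $i\in[m]$,*

$$
J_i=\operatorname{Tr}(Q_i^\top Q_i\Sigma_x)+\operatorname{Tr}(V_i\Sigma),\qquad \Sigma_{-i}\preceq\Sigma\preceq\Sigma_x. \tag{1}
$$

**Proof:** The error $x-\hat x$ is orthogonal to every square-integrable function of the signals. Its covariance is therefore $\Sigma_x-\Sigma\succeq O$, and any square-integrable action gives

$$
J_i=\operatorname{Tr}\big(Q_i^\top Q_i(\Sigma_x-\Sigma)\big)+\mathbb E\|Q_i\hat x+R_iu\|^2,\qquad i\in[m]\cup\{r\}.
$$

All other actions give $J_r=\infty$, since $R_r$ is injective. For $i=r$, pointwise least squares gives the unique minimizer $u=-K\hat x$. Substituting it yields the cost in (1). Finally, $\mathbb E[x\mid y_{-i}]=\mathbb E[\hat x\mid y_{-i}]$, so the same orthogonality shows that $\hat x-\mathbb E[x\mid y_{-i}]$ has covariance $\Sigma-\Sigma_{-i}\succeq O$. ∎

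Thus a sender can only increase the posterior covariance induced by the others. This motivates the following notion from [1].

**Definition 1.** A matrix $\Sigma$ with $O\preceq\Sigma\preceq\Sigma_x$ is *stable* if $\operatorname{Tr}(V_iS)\ge\operatorname{Tr}(V_i\Sigma)$ for all $i\in[m]$ and all $S$ with $\Sigma\preceq S\preceq\Sigma_x$.

### A. Sequential Optimization of the Posterior

Fix any ordering of the senders and label them $1,\dots,m$ in that order. The following procedure is [1, Algorithm 3]. For $m=2$ it is [1, Algorithm 2], apart from an apparent misprint there, which Section IV-B addresses.

> **Algorithm 1**
>
> 1. Set $\Sigma_0=O$.
> 2. For $j=1,\dots,m$, minimize $\operatorname{Tr}(V_jS)$ subject to $\Sigma_{j-1}\preceq S\preceq\Sigma_x$. Let $\Sigma_j$ be a minimizer for which $\|\Sigma_x^{-1/2}S\Sigma_x^{-1/2}\|_*$ is least.
> 3. Return $\Sigma^*=\Sigma_m$.

All the minima exist by compactness. Normalize the prior by setting

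$$
z=\Sigma_x^{-1/2}x,\qquad W_j=\Sigma_x^{1/2}V_j\Sigma_x^{1/2},\qquad P_j=\Sigma_x^{-1/2}\Sigma_j\Sigma_x^{-1/2}.
$$

Then $z$ is standard Gaussian and $O=P_0\preceq P_1\preceq\dots\preceq P_m\preceq I$. With $Z=\Sigma_x^{-1/2}S\Sigma_x^{-1/2}$, iteration $j$ says that $P_j$ has least trace among the solutions of

$$
\min_{P_{j-1}\preceq Z\preceq I}\operatorname{Tr}(W_jZ). \tag{2}
$$

The next lemma is the inequality that we use twice.

**Lemma 2.** *If $j\in[m]$ and $O\preceq D\preceq I-P_j$, then $\operatorname{Tr}(W_jD)\ge0$.*

**Proof:** The matrix $P_j+D$ is feasible in (2), and $P_j$ is optimal. ∎

Its first use is to compare $P_j$ with its own square.

**Lemma 3.** *Every $P_j$ is a projection.*

**Proof:** This holds for $P_0=O$. Suppose that $P_{j-1}$ is a projection. If $v$ lies in its range, then $O\preceq I-P_j\preceq I-P_{j-1}$ gives $v^\top(I-P_j)v=0$, and hence $P_jv=v$. Thus $P_jP_{j-1}=P_{j-1}=P_{j-1}P_j$, and

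$$
P_{j-1}=P_jP_{j-1}P_j\preceq P_j^2\preceq I .
$$

So $P_j^2$ is feasible in (2).

Let $D=P_j-P_j^2$. Since $0\le\lambda-\lambda^2\le1-\lambda$ for $\lambda\in[0,1]$, we have $O\preceq D\preceq I-P_j$. Lemma 2 gives $\operatorname{Tr}(W_jP_j^2)\le\operatorname{Tr}(W_jP_j)$, so $P_j^2$ also solves (2). Because $P_j$ has least trace among the solutions, $\operatorname{Tr}(D)\le0$. As $D$ is psd, $D=O$. ∎

### B. Attaining the Equilibrium with Linear Policies

We can now prove the main theorem of [1].

**Theorem 1.** *In the game of Section II, let $\Sigma^*$ be an output of Algorithm 1. Write*

$$
P=\Sigma_x^{-1/2}\Sigma^*\Sigma_x^{-1/2}=U\Lambda U^\top,\qquad L=\Lambda U^\top\Sigma_x^{-1/2},
$$

*with $U$ orthogonal and $\Lambda$ diagonal. Then $\Sigma^*$ is stable. For any invertible $G_1,\dots,G_m\in\mathbb R^{p\times p}$, the policies $\eta_i(x)=G_iLx$ form a Nash equilibrium with posterior covariance $\Sigma^*$.*

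**Proof:** Let $i\in[m]$ and $P\preceq Z\preceq I$. Since $P=P_m\succeq P_i$, we have $O\preceq Z-P\preceq I-P_i$. Lemma 2 gives $\operatorname{Tr}(W_iZ)\ge\operatorname{Tr}(W_iP)$. This is the stability of $\Sigma^*$ in normalized coordinates.

Next, $y_i=G_iLx=(G_iU^\top)Pz$, and $G_iU^\top$ is invertible. Observing any nonempty collection of these signals is therefore the same as observing $Pz$. By Lemma 3, the jointly Gaussian vectors $Pz$ and $(I-P)z$ are uncorrelated, and hence independent. Thus $\mathbb E[z\mid Pz]=Pz$, which has covariance $P$. Every nonempty collection of the signals consequently induces $\Sigma_x^{1/2}P\Sigma_x^{1/2}=\Sigma^*$.

Finally, let sender $i$ switch to any Borel policy. Since $m\ge2$, the remaining signals still induce $\Sigma_{-i}=\Sigma^*$. By Lemma 1, the new posterior covariance lies between $\Sigma^*$ and $\Sigma_x$. Stability and the cost formula in (1) show that $J_i$ does not decrease. ∎

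Taking $m=2$ and orthogonal $G_i$ gives [1, Theorem 1], and taking all $G_i=I$ gives [1, Theorem 3]. Stability also says that no sender strictly prefers a larger posterior covariance. The equilibrium therefore satisfies the refinement called *partially informative* in [1, Definition 3 and Proposition 4].

## IV. Discussion

### A. Comparison with Earlier Arguments

Both proofs begin with the reduction in Lemma 1. The remaining steps compare as follows.

| Step | Argument in [1] | Argument here |
|---|---|---|
| The output is stable | Lemma 4, Proposition 1 and Lemma 5, using a pseudo-inverse change of variables and a cited factorization of ordered psd matrices | $P_j+D$ is feasible |
| The normalized output is a projection | The cited solution of the SDP, Corollaries 1 and 2, the singular value and block-matrix computation in Theorem 1, and Lemma 7 | $P_j^2$ is feasible and no worse than $P_j$ |
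| The policies induce the output | Pseudo-inverse estimation formulas and an innovation argument | $Pz$ and $(I-P)z$ are independent |

One could also shorten the original proof by applying the single-sender solution of [6] or [8, Lemma 3] repeatedly on the subspace not yet disclosed. That route requires reducing each program to the subspace, diagonalizing the restricted cost matrix, and identifying the minimizer selected by the tie-breaking rule. Lemmas 2 and 3 need none of these steps.

### B. The Role of the Tie-Breaking Rule

Line 7 of [1, Algorithm 2] passes on the preliminary minimizer $S_1$, rather than the tie-broken minimizer $S_1'$ computed just before it. We read this as a misprint, since [1, Algorithm 3] passes on the tie-broken one. The proof of [1, Corollary 1] also takes the normalized first iterate to be a projection. Whenever it is one, the induction in Lemma 3 can start at $j=1$, and Theorem 1 holds unchanged.

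If an arbitrary minimizer is passed on, the claim about the induced covariance can fail. Take $p=1$, $\Sigma_x=1$, and

$$
J_r=\mathbb E(x-u)^2,\qquad J_1=\mathbb E(x-2u)^2,\qquad J_2=\mathbb E u^2 .
$$

Then $V_1=0$ and $V_2=1$. The choice $S_1=1/2$ leads to $\Sigma^*=1/2$, but $Lx$ reveals $x$ and induces covariance $1$.

The Nash property holds even under that reading. Let $\bar P$ be the projection onto the range of $P$. Observing $G_iLx$ is the same as observing $\bar Pz$, and $\bar P\succeq P\succeq P_i$. Lemma 2 does not use tie-breaking, so the proof of Theorem 1 applies with $\bar P$ in place of $P$.

### C. Stable Posteriors and Nonlinear Policies

The conclusion of [1] asks whether every stable posterior can be attained with some other class of policies. Applying the threshold signal of [8, Section II-D] to each coordinate gives a short answer, which is not needed for Theorem 1.

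**Proposition 1.** *In the game of Section II, every stable $\Sigma$ is the posterior covariance of a Nash equilibrium in deterministic, possibly nonlinear, Borel policies.*

**Proof:** Write $\Sigma_x^{-1/2}\Sigma\Sigma_x^{-1/2}=U\operatorname{diag}(\lambda_1,\dots,\lambda_p)U^\top$ with $U$ orthogonal and $\lambda_k\in[0,1]$. The coordinates of $\xi=U^\top z$ are independent standard Gaussians. By continuity, there are thresholds $\tau_k\in[0,\infty]$ such that

$$
w_k=\xi_k\mathbf 1\{|\xi_k|\ge\tau_k\}
$$

has variance $\lambda_k$. Independence and symmetry give $\mathbb E[\xi\mid w]=w$ and $\mathbb E[ww^\top]=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Hence $w$ induces $\Sigma$. If every sender transmits $w$, then $\Sigma_{-i}=\Sigma$ for each $i$. Lemma 1 and stability exclude a profitable deviation. ∎

## V. Conclusion and Future Directions

We have proved the linear equilibrium theorem of [1] for the single-stage Gaussian quadratic game with $m\ge2$ senders. After the standard reduction to covariances, the proof compares each normalized iterate with two kinds of feasible points: its translates by psd increments, and its square. The sequential-entry and multistage results of [1] are separate statements and are not treated here. Proposition 1 shows that stability is sufficient for a covariance to arise in equilibrium. We do not claim the converse, and a description of all equilibria in nonlinear policies is left for future work.

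## References

[1] R. K. Velicheti, M. Bastopcu, and T. Başar, "Value of information in games with multiple strategic information providers," arXiv:2306.14886, June 2023. Journal version: *IEEE Transactions on Automatic Control*, pp. 4532–4547, 2025.

[2] R. K. Velicheti, M. Bastopcu, and T. Başar, "Strategic information design in quadratic multidimensional persuasion games with two senders," in *American Control Conference*, 2023.

[3] V. P. Crawford and J. Sobel, "Strategic information transmission," *Econometrica*, vol. 50, no. 6, pp. 1431–1451, 1982.

[4] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, no. 6, pp. 2590–2615, 2011.

[5] M. Gentzkow and E. Kamenica, "Bayesian persuasion with multiple senders and rich signal spaces," *Games and Economic Behavior*, vol. 104, pp. 411–429, 2017.

[6] W. Tamura, "A theory of multidimensional information disclosure," GCOE Discussion Paper No. 238, Osaka University, 2012. See also "Bayesian persuasion with quadratic preferences," working paper, 2018.

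[7] M. O. Sayin, E. Akyol, and T. Başar, "Hierarchical multi-stage Gaussian signaling games: Strategic communication and control," arXiv:1609.09448.

[8] O. Massicot and C. Langbort, "Almost-Bayesian quadratic persuasion (extended version)," arXiv:2212.13619.

[9] H. Munif, V. S. Varma, and S. Lasaulce, "Strategic Gaussian signaling under linear sensitivity mismatch," arXiv:2602.19292, 2026.

[10] R. V. Kadison, "Isometries of operator algebras," *Annals of Mathematics*, vol. 54, pp. 325–338, 1951.
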